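# THE LOWER LEVEL SETS OF A TRUSS PROBLEM WITH VANISHING CONSTRAINTS: HOMOTOPY TYPE AND COMPLEXITY OF DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum weight design of a truss under one load case and stress constraints only, written as a mathematical program with vanishing constraints. Without any constraint qualification or nondegeneracy assumption, we show that each lower level set is homotopy equivalent to an explicit complex of bounded cells of a hyperplane arrangement. We then turn to trusses made of one material with equal stress bounds in tension and compression. Here a linear program gives the optimal value, but every statically determinate way of carrying the load yields a local minimizer. Every nonempty finite simplicial complex occurs, up to homotopy, as a lower level set for some plane ground structure. Moreover, it is PSPACE-complete to decide whether a given local minimizer can be deformed into a global one without exceeding a given weight.

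**Key Words.** Vanishing constraints, truss topology optimization, local minimizers, lower level sets, hyperplane arrangements, PSPACE-completeness.

## 1 Introduction

Our subject is the optimization problem

$$
\begin{aligned}
\min_{x\in\mathbb R^M,\;u\in\mathbb R^d}\quad & x_1+\dots+x_M\\
\text{s.t.}\quad & K(x)u=f,\\
& x_i\ge 0 &&\forall i=1,\dots,M,\\
& x_i\,(\varepsilon_i(u)-r_i^+)\le 0 &&\forall i=1,\dots,M,\\
& x_i\,(-\varepsilon_i(u)-r_i^-)\le 0 &&\forall i=1,\dots,M,
\end{aligned}\tag{1}
$$

where $\varepsilon_i(u):=\gamma_i^Tu$ and $K(x):=\sum_i x_i\gamma_i\gamma_i^T$. The data are vectors $\gamma_i\in\mathbb R^d$, a vector $f\neq0$ in their span, and numbers $r_i^\pm>0$. Problem (1) asks for the lightest truss that carries the load $f$ within given stress bounds. We call it *uniform* if all $r_i^\pm$ equal $1$.

This is the basic form of the application for which Achtziger and Kanzow [2] introduced *mathematical programs with vanishing constraints*: the condition $\varepsilon_i(u)\in J_i:=[-r_i^-,r_i^+]$ is dropped when bar $i$ is absent. Variants of (1) remain the standard test problems for this class [10, 12, 15].

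It has been known since [6] that the single-load problem can be solved globally by linear programming. One might therefore expect (1) to be a harmless member of its class. To test this, we ask what the vanishing constraints do to the rest of the feasible set $X$. What do the lower level sets

$$X^c:=\{(x,u)\in X\mid x_1+\dots+x_M\le c\}$$

look like, and how much weight has to be added in order to get from a local minimizer to a global one?

We determine the homotopy type of $X^c$ for all data and all $c$ (Theorem 4.1). In the uniform case, the resulting complex is governed by a barrier: exchanging bars so as to divide the weight by a factor $r$ requires multiplying it by at least $r$ on the way (Theorem 4.3). This barrier allows us to produce arbitrary homotopy types (Theorem 5.2) and to prove that descent is PSPACE-complete (Theorem 6.2). Both results hold already for uniform problems on plane ground structures without crossing bars.

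We proceed as follows. Section 2 recalls the mechanical model and attaches a polyhedral complex to it. Section 3 identifies the local minimizers, and Section 4 describes the lower level sets. Sections 5 and 6 contain the universality and complexity results. Earlier work, and the limits of our results, are discussed in Section 7.

## 2 The Truss Model and Its Force Complex

Consider a ground structure with $M$ potential bars and $d$ free nodal coordinates. Bar $i$ has length $\ell_i$, cross-sectional area $a_i$, Young's modulus $E_i$, specific weight $\kappa_i>0$, and stress bounds $\sigma_i^c<0<\sigma_i^t$. Its elongation under the displacement $u$ is $b_i^Tu$. The substitution

$$x_i=\kappa_i\ell_ia_i,\qquad \gamma_i=\sqrt{E_i/\kappa_i}\;b_i/\ell_i,\qquad r_i^+=\sigma_i^t/\sqrt{E_i\kappa_i},\qquad r_i^-=-\sigma_i^c/\sqrt{E_i\kappa_i}$$

turns the minimum weight problem into (1). One material with equal bounds in tension and compression gives the uniform case, in units where $E_i=\kappa_i=1$. Rational nodal coordinates then give rational vectors $\gamma_i$.

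The *force vector* of $(x,u)\in X$ is

$$\pi(x,u):=q,\qquad q_i:=x_i\varepsilon_i(u).$$

In the uniform case, $q_i$ is the axial force in bar $i$ multiplied by $\ell_i$. The force vector lies in the affine space

$$\mathcal A:=\Big\{q\in\mathbb R^M\;\Big|\;\sum_i q_i\gamma_i=f\Big\}.$$

A *cell* $F$ is the closure of a nonempty set $F^\circ=\{q\in\mathcal A\mid \operatorname{sign}q=s\}$ with $s\in\{-1,0,1\}^M$. We write $S(F):=\{i\mid s_i\ne0\}$. The bounded cells form a polyhedral complex $\Delta$, whose union we denote by $|\Delta|$. The vertices of $\Delta$ are the *statically determinate* force vectors, i.e., those $q\in\mathcal A$ for which the $\gamma_i$ with $q_i\neq0$ are linearly independent.

With a cell $F$ we associate the convex set

$$U_F:=\{u\in\mathbb R^d\mid s_i\varepsilon_i(u)>0,\ \varepsilon_i(u)\in J_i\ \ (i\in S(F))\}.$$

For $q\in F$ and $u\in U_F$, put $x_i:=q_i/\varepsilon_i(u)$ if $q_i\ne0$ and $x_i:=0$ otherwise. Then $(x,u)\in X$ has force vector $q$ and weight

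$$W(q,u):=\sum_{i:\,q_i\neq0}\frac{q_i}{\varepsilon_i(u)} .$$

On $F\times U_F$, this function is linear in $q$ and convex in $u$. For $F\in\Delta$ we define

$$\psi_F(q):=\inf_{u\in U_F}W(q,u)\quad(q\in F),\qquad \beta(F):=\sup_{q\in F}\psi_F(q).\tag{2}$$

As an infimum of linear functions, $\psi_F$ is concave. We call $\beta(F)$ the *barrier* of $F$.

**Lemma 2.1**

(a) *A cell $F$ is bounded if and only if $U_F\ne\emptyset$.*

(b) *For $F\in\Delta$ and $q\in F^\circ$, the infimum in (2) is attained. Moreover, $\beta(F)=\min_{u\in U_F}\max_{q\in F}W(q,u)$.*

(c) *If $G$ is a face of $F\in\Delta$, then $\psi_G\le\psi_F$ on $G$ and $\beta(G)\le\beta(F)$.*

**Proof.** The cell $F$ is bounded if and only if no nontrivial nonnegative combination of the vectors $s_i\gamma_i$ $(i\in S(F))$ vanishes. By Gordan's theorem, this means that some $u$ satisfies $s_i\varepsilon_i(u)>0$ for all $i\in S(F)$. Scaling $u$ gives (a).

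The functions $W(q,\cdot)$ with $q\in F^\circ$ and $\max_{q\in F}W(q,\cdot)$ depend continuously on the numbers $\varepsilon_i(u)$ $(i\in S(F))$, and on these only. These numbers are bounded on $U_F$, and both functions tend to infinity if one of them tends to zero. Hence both minima are attained. The formula in (b) follows from the minimax theorem for convex-concave functions, since $F$ is compact.

Statement (c) holds because $U_F\subseteq U_G$. $\square$

By (c), the set

$$\Delta^c:=\{F\in\Delta\mid\beta(F)\le c\}$$

is a subcomplex of $\Delta$. By (b), membership in it is decided by a convex program.

## 3 Local Minimizers and KKT Points

Before looking at level sets, we identify the local minimizers. The arguments of this section are elementary and close to the classical theory of fully stressed design, see Section 7.

At a point $(x,u)\in X$, call bar $i$ *present* if $x_i>0$ and *admissible* if $\varepsilon_i(u)\in J_i$. The inadmissible bars are those contributing to the index set $I_{0+}$ of [2].

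Let $-v$ be the multiplier of the equilibrium equation, and let $\nu_i$ be the difference of the multipliers of the two stress bounds of bar $i$. After elimination of the multipliers of $x_i\ge0$, the *modified KKT conditions* of [2, Theorem 5.3] read

$$\varepsilon_i(u)\varepsilon_i(v)\le1\ \text{ for admissible bars, with equality for present bars,}\tag{3}$$

$$K(x)v=\sum_i\nu_i\gamma_i,\quad \nu_i>0\text{ only if }\varepsilon_i(u)=r_i^+,\quad \nu_i<0\text{ only if }\varepsilon_i(u)=-r_i^-.\tag{4}$$

The *KKT conditions* of [2, Theorem 4.1] require in addition that $\nu_i=0$ whenever $x_i=0$. No constraint qualification is needed to obtain them here.

**Lemma 3.1** *Every local minimizer $(x,u)$ of (1) satisfies the KKT conditions.*

**Proof.** With $u$ fixed, (1) is a linear program in the weights of the admissible bars, and $x$ solves it. A dual solution $v$ satisfies (3). In particular, $\varepsilon_i(u)\ne0$ for all present bars.

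Now fix $q=\pi(x,u)\in F^\circ$. By the construction preceding (2), $u$ is a local minimizer of $W(q,\cdot)$ subject to the linear constraints $\varepsilon_i(\cdot)\in J_i$ for the present bars. By (3), the gradient of this function at $u$ is

$$-\sum_{i:\,x_i>0}\frac{x_i}{\varepsilon_i(u)}\gamma_i=-K(x)v.$$

The multiplier rule for linear constraints gives (4), with $\nu_i=0$ for absent bars. $\square$

In the uniform case, call $(x,u)\in X$ *fully stressed* if $|\varepsilon_i(u)|=1$ for all present bars. We also put

$$V(q):=\sum_i|q_i|,\qquad V^*:=\min_{q\in\mathcal A}V(q).$$

The function $V$ is linear on every cell and attains $V^*$ at a vertex.

**Theorem 3.2** *Let (1) be uniform. For $(x,u)\in X$, the following statements are equivalent:*

(a) *$(x,u)$ is a local minimizer.*

(b) *The KKT conditions hold.*

(c) *The modified KKT conditions hold.*

(d) *$(x,u)$ is fully stressed.*

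*Every vertex $q$ of $\Delta$ is the force vector of a local minimizer of weight $V(q)$, and the optimal value of (1) is $V^*$.*

**Proof.** Lemma 3.1 shows that (a) implies (b), and (b) trivially implies (c).

Assume (c), and multiply the equation in (4) by $v-u$. If $\nu_i\ne0$, then bar $i$ is admissible and $\varepsilon_i(u)=\operatorname{sign}\nu_i$. Using (3), we get

$$\sum_{i:\,x_i>0}x_i\Big(\frac1{\varepsilon_i(u)^2}-1\Big)=\sum_i|\nu_i|\big(\varepsilon_i(u)\varepsilon_i(v)-1\big)\le0 .$$

All terms on the left are nonnegative, so (d) follows.

Assume (d), and let $(x',u')\in X$ be close to $(x,u)$. A bar that is inadmissible at $u$ is also inadmissible at $u'$, and is therefore absent in $x'$. Consequently,

$$\sum_ix_i=u^TK(x)u=u^Tf=\sum_ix_i'\,\varepsilon_i(u')\varepsilon_i(u)\le\sum_ix_i'.\tag{5}$$

This proves (a).

At a vertex $q$, the equations $\varepsilon_i(u)=\operatorname{sign}q_i$ $(q_i\ne0)$ are solvable by linear independence. With $x_i:=|q_i|$ we obtain a fully stressed point of weight $V(q)$. Finally, every feasible point has weight at least $V(\pi(x,u))\ge V^*$. $\square$

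All nonglobal local minimizers of the uniform problem are caused by the vanishing of the constraints. Indeed, suppose that the stress bounds are imposed on absent bars as well. The proof of Lemma 3.1 still gives (3) and (4), so every local minimizer is fully stressed. Since all bars are now admissible, (5) holds for all feasible $(x',u')$, and the minimizer is global.

**Example 3.3** Take the uniform ten-bar truss on the nodes $\{0,1,2\}\times\{0,1\}$. The two left nodes are fixed, and the load $(0,-1)$ acts at $(2,0)$. Let $\sqrt2\,y$ and $\sqrt2\,z$ be the forces in the left and right descending diagonals. These parametrize $\mathcal A$, and nodal equilibrium gives

$$V=|2-y|+|1+y|+2|y|+2|1-y|+|1-y-z|+3|z|+4|1-z|.$$

The cells are cut out by the lines $y\in\{-1,0,1,2\}$, $z\in\{0,1\}$, and $y+z=1$. There are ten vertices, and $V$ takes the values

$$8,\ 9,\ 10,\ 13,\ 14,\ 15,\ 19,\ 20$$

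on them. At a fully stressed point, $V$ equals the weight $f^Tu$ on the whole cell of the force vector. Hence these eight numbers are exactly the locally minimal values of (1). $\diamond$

## 4 The Homotopy Type of the Lower Level Sets

We now show that $\Delta^c$ is a model of $X^c$. Our tool is the following special case of Smale's theorem [17], combined with the triangulability of semialgebraic sets and Whitehead's theorem:

*A continuous semialgebraic surjection between compact semialgebraic sets is a homotopy equivalence if all its fibres are contractible.*

For $q\in|\Delta|$, let $\psi(q):=\psi_F(q)$, where $F$ is the cell with $q\in F^\circ$. We put

$$Z^c:=\{q\in|\Delta|\;\mid\;\psi(q)\le c\}.$$

**Theorem 4.1** *For arbitrary data in (1) and every $c\in\mathbb R$, the map $\pi$ is a homotopy equivalence from $X^c$ onto $Z^c$, and $|\Delta^c|$ is a strong deformation retract of $Z^c$. The set of designs $\{x\mid(x,u)\in X^c\text{ for some }u\}$ has the same homotopy type.*

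**Proof.** Let $(x,u)\in X^c$ and $q=\pi(x,u)\in F^\circ$. Then $u\in U_F$, so $F$ is bounded, and $W(q,u)\le\sum_ix_i\le c$. Hence $q\in Z^c$. Conversely, Lemma 2.1 (b) shows that every point of $Z^c$ arises in this way.

The set $X^c$ need not be compact, so we truncate it. For $(x,u)\in X$, we may replace $u$ by the vector of least norm that has the same values $\varepsilon_i(u)$ on the present bars. This affects neither feasibility nor $\pi(x,u)$. These values are bounded, and there are only finitely many sets of bars. Hence the new vector has norm at most some constant $R_0$.

For $R\ge R_0$, the compact semialgebraic set $X_R^c:=\{(x,u)\in X^c\mid\|u\|\le R\}$ is therefore mapped onto $Z^c$. In particular, $Z^c$ is compact and semialgebraic. The fibre over $q\in F^\circ$ consists of the pairs $(x,u)$ of weight at most $c$ with $u\in U_F$, $\|u\|\le R$, and

$$x_i=q_i/\varepsilon_i(u)\quad(i\in S(F)),\qquad x_i\ge0,\ \ x_i\varepsilon_i(u)=0\quad(i\notin S(F)).$$

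Shrinking the $x_i$ with $i\notin S(F)$ to zero deforms this fibre onto a homeomorphic copy of the convex set

$$\{u\in U_F\mid\|u\|\le R,\ W(q,u)\le c\}.$$

Thus $\pi:X_R^c\to Z^c$ is a homotopy equivalence for all $R\ge R_0$. Every compact subset of $X^c$ lies in some $X_R^c$. It follows that $\pi:X^c\to Z^c$ is a weak homotopy equivalence, and hence a homotopy equivalence, since both sets are triangulable.

The same argument applies to the projection $(x,u)\mapsto x$, whose fibres in $X_R^c$ are convex. This proves the last statement.

It remains to retract $Z^c$. By Lemma 2.1 (c), we have $|\Delta^c|\subseteq Z^c$. Let $F_1,\dots,F_N$ be the cells of $\Delta\setminus\Delta^c$, ordered by nonincreasing dimension, and let

$$Z_k:=Z^c\setminus(F_1^\circ\cup\dots\cup F_k^\circ).$$

Every cell of $\Delta$ having $F_k$ as a proper face precedes $F_k$ in this list. So each $Z_k$ is closed, and $Z_N=|\Delta^c|$. We show that $Z_{k-1}$ deforms onto $Z_k$.

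Write $F:=F_k$. If $F$ is a vertex, it does not belong to $Z^c$, and there is nothing to do. Otherwise, since $\psi_F$ is concave and $\beta(F)>c$, there is a point $p\in F^\circ$ with $\psi_F(p)>c$. In particular, $p\notin Z^c$.

Let $q\in F^\circ\cap Z^c$, and let $q'\in F$ lie beyond $q$ on the ray from $p$ through $q$. Concavity, together with $\psi_F(p)>c\ge\psi_F(q)$, gives $\psi_F(q')\le c$. By Lemma 2.1 (c), we get $\psi(q')\le c$, also if $q'$ is on the boundary of $F$. Hence the radial deformation of $F\setminus\{p\}$ onto the boundary of $F$ keeps $F\cap Z^c$ inside $Z^c$. Extending it by the identity on $Z_k$ gives the required deformation. $\square$

The bounded cells of an arrangement with at least one vertex form a contractible complex [4, Section 4.5]. So Theorem 4.1 implies that $X$ is contractible, and any two local minimizers are joined by a feasible path. The next result tells us which weight such a path requires.

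**Corollary 4.2** *Two points of $X^c$ whose force vectors are vertices can be joined by a path in $X^c$ if and only if these vertices are joined by a path of edges of $\Delta^c$.*

**Proof.** Both vertices belong to $\Delta^c$, and the two maps in Theorem 4.1 induce bijections of path components. $\square$

In the uniform case, the barrier of a cell can be estimated by the values of $V$ on it. For $F\in\Delta$, let

$$V_+:=\max_FV,\qquad V_-:=\min_FV,\qquad D:=V_+-V_-,\qquad\mu:=\min_{i\in S(F)}\max_{q\in F}|q_i|.$$

**Theorem 4.3** *Let (1) be uniform and $F\in\Delta$. Then*

$$\beta(F)\ \ge\ \frac{V_+^2}{V_-}\ \ge\ V_++D.\tag{6}$$

*If $D<\mu$, then*

$$\beta(F)\ \le\ V_++\frac{D}{1-D/\mu}.\tag{7}$$

**Proof.** Let $u\in U_F$. For every $q\in F$, we have $f^Tu=\sum_i|q_i||\varepsilon_i(u)|\le V(q)$. Hence $f^Tu\le V_-$, and the Cauchy–Schwarz inequality yields

$$V(q)^2\le W(q,u)\,f^Tu\le W(q,u)\,V_- .$$

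Choosing $q$ with $V(q)=V_+$ gives the first inequality in (6). The second one is equivalent to $D^2\ge0$.

For (7), apply linear programming duality to the minimization of $V$ over $F$. We obtain a vector $u$ with $f^Tu=V_-$ and $\zeta_i:=1-s_i\varepsilon_i(u)\ge0$ for all $i\in S(F)$. Then

$$\sum_{i\in S(F)}|q_i|\zeta_i=V(q)-V_-\le D\qquad\forall q\in F.$$

This implies $\zeta_i\le D/\mu<1$, so $u\in U_F$. Moreover,

$$W(q,u)=V(q)+\sum_{i\in S(F)}\frac{|q_i|\zeta_i}{1-\zeta_i}\le V_++\frac D{1-D/\mu}\qquad\forall q\in F,$$

which proves (7). $\square$

In particular, $\beta(F)=V_+$ if $V$ is constant on $F$. On the other hand, the more an edge improves $V$, the higher is the lower bound on its barrier.

**Example 4.4** (Ex. 3.3, cont'd) The vertex $(y,z)=(2,-1)$ has weight $20$. Its only neighbours are $(2,0)$ and $(1,0)$, with weights $14$ and $9$. By (6), every feasible path from this design to a different locally minimal design reaches a weight of at least $400/14>28.5$. The optimal weight is $8$. $\diamond$

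## 5 Every Homotopy Type Occurs

Theorem 4.3 nearly determines $\Delta^c$ when $V$ varies little on the relevant cells. In this section, we build plane trusses for which these cells are the faces of a prescribed polytope. The construction resembles a suspension bridge: kinked cables load vertical hangers, and each hanger adds up one linear inequality.

**Lemma 5.1** *Let $Q\subset\mathbb R^n$ be a nonempty polytope given by rational inequalities. Let $t$ be a rational affine function on $\mathbb R^n$, and let $\theta\in\mathbb Q$. In polynomial time, one can construct a uniform problem (1) for a plane ground structure with rational data and without crossing bars, a number $c\in\mathbb Q$, and an affine identification of $\mathbb R^n$ with $\mathcal A$, such that the following hold.*

(a) *The faces of $Q$ are cells, and $\Delta^c$ contains no other cells.*

(b) *The minimizers of $V$ on $\mathcal A$ are the minimizers of $t$ on $Q$.*

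(c) *Let $F$ be a face of $Q$ with $t(F)=[t_-,t_+]$. Then*

$$t_++\tfrac32(t_+-t_-)\le\theta\ \Longrightarrow\ F\in\Delta^c\ \Longrightarrow\ t_++(t_+-t_-)\le\theta.$$

*The ratio $c/V^*$ can be made arbitrarily close to $1$.*

**Proof.** After a translation, we may assume that $Q$ lies in the open positive orthant. Write

$$Q=\Big\{z\;\Big|\;\alpha_k(z):=b_k+\sum_jB_{kj}z_j\ge0\ \ (k=1,\dots,m)\Big\}.$$

By adding a redundant inequality, we may also assume that $\alpha_m(z)=b_m-\sum_jz_j$.

*The ground structure.* For $j=1,\dots,n$ and $k=1,\dots,m$, define slopes and heights by

$$\omega_{jk}:=B_{1j}+\dots+B_{kj},\qquad h_{j1}:=jh,\qquad h_{j,k+1}:=h_{jk}+\omega_{jk},$$

where $h:=1+2\max_j\sum_k|\omega_{jk}|$. The free nodes are $N_{jk}:=(k,h_{jk})$. The fixed nodes are

$$N_{j0}:=(1-L_j,\,h_{j1}),\qquad N_{j,m+1}:=(m+1,\,h_{j,m+1}),\qquad N_{0k}:=(k,\,h_{1k}-\Lambda_k),$$

with numbers $L_j,\Lambda_k\ge1$ to be chosen later.

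Cable $j$ consists of the bars joining consecutive nodes among $N_{j0},\dots,N_{j,m+1}$. Hanger $k$ consists of the vertical bars joining consecutive nodes among $N_{0k},\dots,N_{nk}$. By the choice of $h$, no bars cross, and all bars have length at least $1$.

Let $P:=1+b_m\sum_{k,j}|B_{kj}|$. For each $k$, we apply the upward loads $P$ at $N_{nk}$ and $b_k-P$ at $N_{1k}$. These loads are added if $n=1$.

*The force vectors.* Horizontal equilibrium says that the horizontal component $z_j$ of the tension is constant along cable $j$. The slope of this cable jumps by $B_{kj}$ at $N_{jk}$, so the cable pulls this node upward with the force $B_{kj}z_j$. By vertical equilibrium, the tension $T_{jk}$ in the vertical bar below $N_{jk}$ is

$$T_{jk}(z)=P+\sum_{l\ge j}B_{kl}z_l\quad(j\ge2),\qquad T_{1k}(z)=\alpha_k(z).$$

Thus $z\in\mathbb R^n$ parametrizes $\mathcal A$. Each $q_i$ equals one of the functions $z_j$ or $T_{jk}$, multiplied by a factor that is at least $1$. In this parametrization, the cells do not depend on $L_j$ and $\Lambda_k$. On $Q$, all $z_j$ and all $T_{jk}$ with $j\ge2$ are positive. Therefore the faces of $Q$ are cells, and every other bounded cell has a vertex outside $Q$.

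Choose a rational $\rho\in(0,1]$ with the following properties. At every vertex of $\Delta$, we have $|t|\le1/\rho$, and each of the numbers $z_j,T_{jk}$ is zero or has modulus at least $\rho$. Moreover, $\theta$ and the coefficients $t_j$ of the linear part of $t$ have modulus at most $1/\rho$. By Cramer's rule, such a $\rho$ of polynomial size can be computed from the sizes of the data. Fix a rational $\delta\in(0,\rho^2/6]$.

*The lengths.* Put $\Lambda_k:=1$ for $k<m$, and consider the affine function $\widehat V:=\sum_iq_i$ of $z$. Its coefficient of $z_j$ has the form $L_j-\Lambda_m+g_j$, where $g_j$ is rational and does not depend on $L_1,\dots,L_n,\Lambda_m$. We set

$$\Lambda_m:=2+\max_j|g_j|,\qquad L_j:=\Lambda_m-g_j+\delta t_j\ge1.$$

Then $\widehat V=V_0+\delta t$ for a constant $V_0$. Let $c:=V_0+\delta\theta$.

*Verification.* On $Q$, all $q_i$ are nonnegative, so $V=V_0+\delta t\le V_0+\delta/\rho$. At a vertex outside $Q$, some $q_i$ is at most $-\rho$. There we have

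$$V\ge\widehat V+2\rho\ge V_0-\delta/\rho+2\rho>V_0+\delta/\rho\ge c.$$

Together with (6), this proves (a). It also proves (b), because the minimizers of $V$ form the convex hull of the minimizing vertices.

For a face $F$ of $Q$, we have $\mu\ge\rho$ and $D=\delta(t_+-t_-)\le2\delta/\rho\le\mu/3$. Theorem 4.3 gives

$$V_++D\le\beta(F)\le V_++\tfrac32D,$$

and this is (c). Finally, $c$ and $V^*$ have the same positive limit as $\delta\downarrow0$. $\square$

We apply the lemma first to a polytope that encodes a simplicial complex.

**Theorem 5.2** *Let $\Sigma$ be a nonempty finite simplicial complex, and let $\eta>0$. Then there are a uniform problem (1) for a plane ground structure without crossing bars and a level $c\le(1+\eta)V^*$ such that $X^c$ is homotopy equivalent to $\Sigma$.*

**Proof.** Let $\{1,\dots,n\}$ be the vertex set of $\Sigma$, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. For each minimal non-face $\tau$ of $\Sigma$, put

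$$w_\tau:=\frac4{|\tau|}\sum_{i\in\tau}e_i,$$

and note that $|\tau|\ge2$. Let $Q$ be the convex hull of the origin, the $e_i$, and the $w_\tau$. We apply Lemma 5.1 with

$$t(z):=\tfrac12z_1+z_2+\dots+z_n,\qquad\theta:=\tfrac74 .$$

Since $t(w_\tau)\ge2$, no cell of $\Delta^c$ contains a point $w_\tau$. By Lemma 5.1 (c), no cell of $\Delta^c$ contains both $0$ and some $e_j$ with $j\ge2$. The remaining candidates are $\{0\}$, the segment $[0,e_1]$, and the simplices $F_\sigma:=\operatorname{conv}\{e_i\mid i\in\sigma\}$. All of them satisfy the sufficient condition in Lemma 5.1 (c). So we only have to find out which of them are faces of $Q$.

The origin is a vertex of $Q$, and $[0,e_1]$ is the face on which $z_2=\dots=z_n=0$.

If $\sigma\notin\Sigma$, then $\sigma$ contains some $\tau$, so $w_\tau/4\in F_\sigma$. Every face containing this point also contains $0$. Hence $F_\sigma$ is not a face.

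If $\sigma\in\Sigma$, consider the linear function $\sum_{i\in\sigma}z_i-n\sum_{i\notin\sigma}z_i$. It equals $1$ on $F_\sigma$. It is nonpositive at all other generating points of $Q$, because each $\tau$ has an element outside $\sigma$. Hence $F_\sigma$ is a face.

Thus $\Delta^c$ is a copy of $\Sigma$ with one pendant edge attached. Theorem 4.1 completes the proof. $\square$

## 6 The Complexity of Descent

We next consider the following decision problem, which we call TRUSS DESCENT.

*Given are a uniform problem (1) with rational data, a rational local minimizer whose force vector is a vertex, and a rational number $c$ not smaller than its weight. Is there a continuous path in $X^c$ from this point to a global minimizer?*

We use the following result of Gopalan, Kolaitis, Maneva, and Papadimitriou [9]. Call two solutions of a 3-CNF formula *adjacent* if they differ in exactly one variable. Then it is PSPACE-complete to decide whether two given solutions are joined by a sequence of adjacent solutions.

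Let such a formula have $n$ variables and clauses $C_1,\dots,C_m$. We may assume that no clause contains a variable together with its negation. We regard each literal $\lambda$ as an affine function $z_k$ or $1-z_k$, and define

$$Q_0:=\{(z,p)\in[0,1]^n\times\mathbb R^m\;\mid\;|p_j|\le1-\lambda(z)\ \ (\lambda\in C_j,\ j=1,\dots,m)\},$$

$$t_0(z,p):=2\sum_{j=1}^m3^jp_j.$$

**Lemma 6.1** *If $z$ is a solution, then $(z,0)$ is a vertex of $Q_0$. It is joined by an edge to $(z',0)$ for every adjacent solution $z'$. Along all other edges at $(z,0)$, the function $t_0$ changes by at least $3$ in modulus.*

**Proof.** Call a face $B$ of the cube $[0,1]^n$ *satisfied* if each clause has a literal that is identically $1$ on $B$. In this case $p=0$ at all points of $Q_0$ above $B$, so $B\times\{0\}$ is a face of $Q_0$. Solutions are satisfied faces. So are the cube edges between adjacent solutions, by our assumption on the clauses. This proves the first two statements.

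Next we show that every vertex $(z',p')$ of $Q_0$ is half-integral. We have $|p_j'|=\min_{\lambda\in C_j}(1-\lambda(z'))$, since otherwise $p_j'$ could be moved in both directions. So it suffices to consider $z'$.

Suppose that some coordinate of $z'$ has a value $a\notin\{0,\frac12,1\}$. Replace $a$ by $a+\epsilon$ in all coordinates of $(z',p')$ that equal $\pm a$ or $\pm(1-a)$. Each defining inequality of $Q_0$ compares two of the numbers $0$, $\pm p_j$, $z_k$, $1-z_k$. Hence active inequalities remain active, and the new point lies in $Q_0$ for small $\epsilon$ of either sign. This is impossible at a vertex.

Now let $(z',p')$ be a neighbour of $(z,0)$. Then

$$t_0(z',p')=\sum_j3^j(2p_j'),\qquad 2p_j'\in\{0,\pm1,\pm2\}.$$

If $p'\neq0$, this is a nonzero multiple of $3$, because the first nonzero number $2p_j'$ is not divisible by $3$.

If $p'=0$, let $(\bar z,0)$ be the midpoint of the edge. Each clause $C_j$ has a literal with $\lambda(\bar z)=1$, since otherwise the edge would contain a segment in the direction of $p_j$. So the smallest face $B$ of the cube containing $\bar z$ is satisfied. The face $B\times\{0\}$ has $(\bar z,0)$ in its relative interior and therefore equals our edge. Hence $z'$ is a solution adjacent to $z$. $\square$

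**Theorem 6.2** *TRUSS DESCENT is PSPACE-complete, even for plane ground structures without crossing bars.*

**Proof.** The force vector of a global minimizer lies in a cell on which $V\equiv V^*$. This cell belongs to $\Delta^c$ by Theorem 4.3. Conversely, every vertex minimizing $V$ is the force vector of a global minimizer by Theorem 3.2. By Theorem 4.1 and Corollary 4.2, we therefore have to decide whether edges of $\Delta^c$ lead from the given vertex to a vertex minimizing $V$.

*Membership in PSPACE.* Vertices and edges of $\Delta$ are encoded by their sign vectors and can be recognized by linear programming. By Lemma 2.1 (b), an edge $F=[q,q']$ belongs to $\Delta^c$ if and only if some $u\in U_F$ satisfies $W(q,u)\le c$ and $W(q',u)\le c$. This is an existential sentence over the reals of polynomial size, and such sentences can be decided in polynomial space [5]. Guessing the path one edge at a time and applying Savitch's theorem, we obtain membership in PSPACE.

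*Hardness.* Let $z^0$ and $z^*$ be two solutions of our formula. On the cube, the function $\operatorname{dist}(z):=\sum_k|z_k-z_k^*|$ is affine. Define the prism

$$Q_1:=\{(z,p,y)\mid(z,p)\in Q_0,\ 0\le y\le1+\operatorname{dist}(z)\}.$$

The values of $t_0-y$ on $Q_1$ lie in an interval of length $T:=4\sum_j3^j+n+1$. Let $L$ be the least positive integer with $(5/3)^{L+1}\ge T$, so that $L=O(m+\log n)$. We apply Lemma 5.1 with

$$Q:=Q_1\times[0,1]^L,\qquad t(z,p,y,\xi):=t_0(z,p)-y-\sum_{l=1}^L\big(\tfrac53\big)^l\xi_l,\qquad\theta:=\tfrac32.$$

For each solution $z$, the point $v(z):=(z,0,0,0)$ is a vertex of $Q$ with $t=0$, and it belongs to $\Delta^c$. As the starting point, we take a local minimizer with force vector $v(z^0)$. It can be computed in polynomial time as in the proof of Theorem 3.2.

By Lemma 5.1 (c), an edge at $v(z)$ belongs to $\Delta^c$ if $t$ is constant on it or falls by $1$. It does not belong to $\Delta^c$ if $t$ changes by more than $3/2$. The edges of $Q$ at $v(z)$ are of four kinds:

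- edges to $v(z')$ for adjacent solutions $z'$, on which $t$ is constant;
- other edges coming from $Q_0$, on which $t$ changes by at least $3$ (Lemma 6.1);
- edges in a direction $\xi_l$, on which $t$ falls by at least $5/3$;
- the edge in the direction $y$, on which $t$ falls by $1+\operatorname{dist}(z)$.

Hence $\Delta^c$ contains those of the first kind, and the last one if $z=z^*$, but no others.

Suppose that $z^*$ cannot be reached from $z^0$ through adjacent solutions. Then all vertices in the component of $v(z^0)$ have $t=0$. Since $\min_Qt<0$, the answer to TRUSS DESCENT is no.

Suppose that $z^*$ can be reached. We walk to $v(z^*)$ and raise $y$ to $1$, which gives $\theta-t=\frac32\cdot\frac53$. Then we raise $\xi_1,\dots,\xi_L$ to $1$, in this order. By induction, we have $\theta-t=\frac32(\frac53)^l$ before step $l$, and $t$ falls by $(\frac53)^l$ in this step. So each of these edges satisfies the sufficient condition in Lemma 5.1 (c).

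We have now arrived at a vertex of the face $Q_1\times\{(1,\dots,1)\}$ with $\theta-t\ge\frac32T$. This face contains the minimizers of $t$ on $Q$. As in the simplex method, a path of edges of this face leads to a minimizer without increasing $t$. Along each of these edges, $t$ falls by at most $T$, so they all belong to $\Delta^c$. By Lemma 5.1 (b), the answer is yes. $\square$

## 7 Comparison with Earlier Results and Final Remarks

The mechanical background of Section 3 is classical. The linear program for $V^*$ is due to Dorn, Gomory, and Greenberg [6], and (5) is a local version of the usual virtual work argument for fully stressed trusses. Singular optima were analysed by Kirsch [13] and by Rozvany and Birker [16]. Achtziger [1] studied optimality conditions at such points, and [2, Examples 3.8 and 5.2] shows that even weak constraint qualifications can fail at optimal trusses. The connectedness of the set of feasible designs goes back to Cheng and Jiang [14]. The contribution of the present paper lies in Sections 4–6, and we are not aware of an earlier description of the lower level sets.

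The closest general result is the critical point theory of Dorsch, Shikhman, and Stein [7]. It describes how the lower level sets of a program with vanishing constraints change when a nondegenerate stationary point is passed, assuming compactness and an LICQ-type condition. These assumptions fail for (1) in general, since nodes without bars lead to free displacements and to vanishing constraint gradients. Theorem 4.1 needs none of them and gives the homotopy type itself.

Bounded cells of arrangements are known to describe the solutions of weighted least squares problems with varying positive weights [3, 11]. Lemma 2.1 (a) is the corresponding fact for force vectors. PSPACE-completeness is also known for questions about the path taken by a particular pivoting rule of the simplex method [8]. Theorem 6.2 is of a different kind, since it concerns the existence of any feasible path below a given level.

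Our results have clear limits. Theorem 4.1 remains true, with the same proof, if a compliance bound $f^Tu\le C$ with $C>0$ is added both to (1) and to the sets $U_F$. Upper bounds on the areas, local buckling, and several load cases are not covered. Theorems 5.2 and 6.2 use specially constructed ground structures and make no claim about regular grids. Finally, Theorem 6.2 concerns feasible paths only and does not restrict methods that pass through infeasible points.

Nevertheless, we think that these results matter for the use of trusses as test problems. In the uniform problem (1), the strongest of the usual stationarity conditions holds at every fully stressed design, however heavy it is. Convergence to a KKT point therefore says little about the quality of the design, and computed weights should be compared with $V^*$.
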